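# Learning Random Balanced Voting Trees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Voting trees with polynomially many leaves can be learned from polynomially many examples. Fitting a partially labeled tree to examples is NP-complete, however, and experiments have singled out one case as hard in practice: balanced trees with random leaf labels, observed on random tournaments. We prove that a sufficiently large polynomial training set makes this case solvable in polynomial time. Let a balanced tree over $m$ alternatives have $n\le m^c$ leaves, for any fixed $c$. For all but an $O(1/m)$ fraction of its labelings, our algorithm takes the winners of $n^6\log^8 m$ uniformly random tournaments and, with high probability, returns a tree that agrees with the target on *every* tournament. If pseudorandom functions of logarithmic depth exist, no polynomial-time algorithm does this for all labelings.

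## Introduction

A designer may be able to name the right winner of any election without being able to write down the rule she is using. Learning offers a way to extract the rule from her answers. This requires both that few answers suffice and that they can be processed efficiently. Our subject is the second requirement.

### Voting Trees and Their Learnability

A *tournament* $\succ$ on a set $A$ of $m$ alternatives specifies the winner of every pairwise contest. A *voting tree* is a binary tree whose leaves are labeled by alternatives, with repetitions allowed. Each internal node receives the winner of the contest between its children, and the alternative at the root is elected.

Procaccia, Zohar, Peleg and Rosenschein (2007) showed that trees with polynomially many leaves have polynomial sample complexity. They also showed that TREE-SAT, the problem of completing a partial labeling to fit a training set, is NP-complete. They then labeled trees at random, evaluated them on random tournaments, and ran a SAT solver on the results. Chain-like trees were easy and balanced trees were hard. This left open whether balanced trees are inherently difficult to learn, even on typical instances.

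### Learning from Random Tournaments

We show that they are not. With uniformly random labels and tournaments, a balanced tree of any polynomial size can be recovered exactly, as a voting rule, in polynomial time (Theorem 3). The learner chooses no tournaments and sees only final winners. The corresponding random instances of TREE-SAT are therefore easy once the training set is a large enough polynomial (Corollary 1). Under a standard cryptographic assumption, worst-case labelings remain hard for the same shape and the same distribution of tournaments (Theorem 4).

The obstacle is repetition. In a random tree with $m^{10}$ leaves, each pair of alternatives meets about $m^8$ times in the first round, always with the same result. The matches are thus far from independent.

We prove that correlations between the winner and a bounded number of pairwise results nevertheless behave as if almost all labels were distinct, provided that they involve enough alternatives. The main step bounds a generating function of the tree on a large complex disk. These correlations then let us locate the bottom subtrees, determine each of them exactly, and join them in the right order.

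### Related Work

Trick (2006) and Horan (2012) study which rules voting trees implement. Iglesias, Ince and Loh (2014) construct trees for arithmetic modulo three, which we use in our hardness proof. Fischer, Procaccia and Samorodnitsky (2011) and Long and Wagner (2019) study the Copeland score of the winner of a randomly labeled balanced tree. Their recursion for the winner's distribution is the starting point for our recursion on two tournaments. None of these papers gives a learning algorithm.

Average-case learning algorithms are known for random decision trees (Jackson & Servedio 2005), random DNF formulas (Sellie 2009), and random hierarchy models (Ren et al. 2026). Gupta, Kayal and Qiao (2014) reconstruct random arithmetic formulas using queries. Goldman, Kearns and Schapire (1993) exactly identify certain read-once formulas from random examples. Our targets have logarithmic depth and reuse their inputs polynomially many times, and our learner has no queries.

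We borrow three general techniques: estimating low-degree Fourier coefficients (Linial, Mansour & Nisan 1993), assembling a tree from triples (Aho et al. 1981), and deriving hardness of learning from cryptography (Kearns & Valiant 1994; Kharitonov 1993).

## Preliminaries

We identify a tournament with a matrix $T$, where $T_{ab}=1$ if $a\succ b$, $T_{ab}=-1$ if $b\succ a$, and $T_{aa}=0$. Random tournaments are always uniform. We write $T[Y]$ for the restriction to a set $Y$, $e_a$ for a standard unit vector, and $\circ$ for the entrywise product. Logarithms are binary.

A *balanced* tree of height $d$ has $n=2^d$ leaves, all at depth $d$. The winner of a tree $f$ is $f(T)$, and its subtree at a node $u$ is $f_u$. Two trees are *equivalent* if they have the same winner in every tournament.

A tree *carries* the alternatives that label its leaves. A label is *unique* in a tree if it occurs exactly once. The *excess* of a set of leaves is its size minus its number of distinct labels. A tree of excess at most $q$ has at most $q$ non-unique labels, and they occupy at most $2q$ leaves.

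**Definition 1.** A *pattern* $\sigma$ consists of an alternative $a$, its *head*, and a set $S$ of pairs of distinct alternatives, each pair given one orientation. Its *support* consists of $a$ and the members of these pairs. Its *coefficient* in $f$ is

$$\hat f(\sigma)=\mathbb E\big[\mathbf 1[f(T)=a]\,\chi_\sigma(T)\big],\qquad \chi_\sigma(T)=\prod_{(b,b')\in S}T_{bb'}.$$

The *star* $(x,B)$ is the pattern with head $x$ and pairs $(x,b)$ for $b\in B$.

A coefficient is zero unless $f$ carries the whole support. Patterns are *disjoint* if their supports are. Besides standard probability inequalities, we use two published results.

**Theorem 1.** (Special case of Vershynin 2018, Theorem 4.4.5) *An $m\times m$ matrix with independent mean-zero entries in $[-1,1]$ has spectral norm $O(\sqrt m)$ with probability at least $1-2e^{-m}$.*

**Theorem 2.** (Iglesias, Ince & Loh 2014, Theorem 1.4) *There are two trees with leaves labeled from $\{0,1,2,X,Y\}$ that have the following property. On either cyclic tournament on $\{0,1,2\}$, and for all values $X,Y\in\{0,1,2\}$, they elect $X+Y$ and $XY$ modulo three, respectively.*

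## Learnability of Random Balanced Voting Trees

This section proves our main result.

**Theorem 3.** *There is an algorithm with the following property. Fix $c$ and let $n=2^d\le m^c$. For all but an $O(1/m)$ fraction of the labelings of the balanced tree with $n$ leaves, the algorithm, given $n$ and $t=\lceil n^6\log^8m\rceil$ independent random tournaments with their winners, outputs an equivalent balanced tree with $n$ leaves with probability $1-O(1/m)$. For $m$ large in terms of $c$, its running time is $(nm)^{O(1)}$, with an exponent independent of $c$.*

Let $C$ be the least positive integer with $n\le m^C$, and set

$$q=6C+1,\qquad k=q+1,\qquad Q=13q^2,$$
$$H=k+\lceil\log(Q+2q)\rceil,\qquad s=2^H+3k,\qquad K=25(s+6C+3).$$

Throughout, $m$ is large, implicit constants may depend on $C$, and $\tilde O$ also hides powers of $\log m$. Until the final proof we assume $d\ge H+2$.

The target tree is $f$. A *block* is a subtree of height $r=\min(d,\lfloor\frac14\log m\rfloor)$. A *tag* is a star whose support has size $k$.

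### Expanding the Winner

The *weight* of a nonempty set $L$ of leaves is $w(L)=2^{-j}$, where $j$ is the number of internal nodes with a descendant in $L$. A single leaf has weight $1/n$.

**Lemma 1.** *Let $1\le|L|\le K$.*

1. *The supersets of $L$ of size at most $K$ have total weight $\tilde O(1)\,w(L)$. Hence all nonempty sets of size at most $K$ have total weight $\tilde O(1)$.*
2. *If a set $Z$ has $O(1)$ leaves in each block, and none in a block that meets $L$, then $\sum_{\ell\in Z}w(L\cup\{\ell\})=\tilde O(m^{-1/4})\,w(L)$.*

*Proof.* The leaves outside $L$ split into at most $|L|d$ maximal subtrees disjoint from $L$. Adding a leaf from such a subtree of height $j$ multiplies the weight by $2^{-j}$. So the one-leaf extensions have total weight at most $|L|d\,w(L)$, and iteration gives part 1.

In part 2, every such subtree that meets $Z$ is a union of blocks, so an $O(2^{-r})$ fraction of its leaves lie in $Z$. If $Z$ is nonempty then $r<d$, and so $2^{-r}=O(m^{-1/4})$. ∎

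For vectors $v,v'$ put $N(v,v')=v\circ Tv'+v'\circ Tv$, so that $N(e_a,e_b)=T_{ab}e_a+T_{ba}e_b$. Let $z$ be a complex parameter. Assign the vector $e_a$ to each leaf labeled $a$, and assign to a node with children $u_1,u_2$ the vector

$$F_u=\tfrac12(F_{u_1}+F_{u_2})+\tfrac z2N(F_{u_1},F_{u_2}).\tag{1}$$

At $z=1$, this is the unit vector of the winner at $u$. By induction and bilinearity,

$$F_{\rm root}(z;T)=\sum_{L\neq\emptyset}z^{|L|-1}w(L)\,\psi_L(T),\tag{2}$$

where $\psi_L$ is obtained by applying $N$ at each branching node of the tree induced on $L$.

Explicitly, a *play* of $L$ chooses a winning side at each of these $|L|-1$ nodes. The vector $\psi_L$ is the sum, over all plays, of $\prod T_{\rm winner,\,loser}$ times the unit vector of the final winner.

For a pattern $\sigma$ with head $a$, let $\kappa_L(\sigma)=\mathbb E[\psi_L(T)(a)\,\chi_\sigma(T)]$. Then

$$\hat f(\sigma)=\sum_Lw(L)\,\kappa_L(\sigma),\qquad |\kappa_L(\sigma)|\le2^{|L|}.\tag{3}$$

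Moreover, $\kappa_L(\sigma)=0$ unless $L$ carries the support of $\sigma$. The next lemma will allow us to truncate this sum at $|L|=K$.

Call a pair of tournaments $T,T'$ *good* if both of the following hold:

- The matrices $T$, $T'$ and $T\circ T'$ have spectral norm at most $m^{3/5}$.
- Among their $3m$ rows and the all-ones vector, any two have inner product at most $m^{3/5}$ in absolute value.

For independent random $T,T'$, each such inner product is a sum of at most $m$ independent signs. By Hoeffding's inequality, and Theorem 1 applied to upper triangles, the pair is good with probability $1-\exp(-m^{\Omega(1)})$.

**Lemma 2.** *Let $T,T'$ be good and let $|z|=|z'|=\rho:=m^{1/50}$. For independent uniform labels and every alternative $a$,*

$$\big|\mathbb E_{\rm labels}\big[F_{\rm root}(z;T)(a)\,F_{\rm root}(z';T')(a)\big]\big|\le1.$$

*Proof.* Let $F=F_u(z;T)$ and $F'=F_u(z';T')$, where $u$ has height $h$. Write

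$$\mathbb EF=\frac{p_h}m,\qquad \mathbb EF'=\frac{p'_h}m,\qquad M_h=\mathbb E[FF'^\top]=\frac{\operatorname{diag}(\Delta_h)}m+\frac{R_h}{m^2},$$

where $R_h$ has zero diagonal. At height zero, $p$, $p'$ and $\Delta$ are all-ones vectors and $R=0$. Omitting the index $h$, define

$$\alpha=\frac zmTp,\qquad \alpha'=\frac{z'}mT'p',\qquad \beta=\frac zmTR,\qquad \beta'=\frac{z'}mRT'^\top,$$
$$\gamma(a,b)=\alpha(a)+\alpha'(b)+zz'(TMT'^\top)(a,b),$$
$$\Pi(a,b)=\big[p(a)+z'T'_{ba}\Delta(a)+\beta'(a,b)\big]\big[p'(b)+zT_{ab}\Delta(b)+\beta(a,b)\big].$$

Equation (1) reads $F_u=\frac12F_{u_1}\circ(\mathbf 1+zTF_{u_2})+\frac12F_{u_2}\circ(\mathbf 1+zTF_{u_1})$. The two children are independent and identically distributed, so multiplying out gives

$$\begin{aligned}
p_{h+1}&=p\circ(\mathbf 1+\alpha),\qquad p'_{h+1}=p'\circ(\mathbf 1+\alpha'),\\
\Delta_{h+1}(a)&=\tfrac12\Delta(a)(1+\gamma(a,a))+\tfrac1{2m}\Pi(a,a),\\
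R_{h+1}(a,b)&=\tfrac12R(a,b)(1+\gamma(a,b))+\tfrac12\Pi(a,b)\qquad(a\ne b).
\end{aligned}\tag{4}$$

Dropping $\alpha,\alpha',\beta,\beta',\gamma$ and the term $\Pi(a,a)/(2m)$ gives an *ideal* recursion. Its solution has $p=p'=\mathbf 1$, $\Delta=2^{-h}\mathbf 1$ and $R=\bar R_h$. Here $\bar R_h$ is a linear combination of $\mathbf 1\mathbf 1^\top-I$, $T$, $T'$ and $T\circ T'$, with coefficients $O(\rho^2)$.

Let $\eta=m^{-3/10}$. We measure the dropped terms by

$$\begin{aligned}U_h(a,b)={}&\eta+|\gamma(a,b)|+\mathbf 1[a\ne b]\big(|\beta(a,b)|+|\beta'(a,b)|\big)\\&+\sum_{x\in\{a,b\}}\big(|\alpha(x)|+|\alpha'(x)|+|\gamma(x,x)|\big),\end{aligned}$$

and the deviation from the ideal solution by

$$V_h(a,b)=|(R-\bar R)(a,b)|+\sum_{x\in\{a,b\}}\big(|p(x)-1|+|p'(x)-1|+|\Delta(x)-2^{-h}|\big).$$

For a nonnegative matrix, let $\operatorname{avg}$ be its average entry, $\operatorname{line}$ the largest average of a row or column, and $\max$ its largest entry. We prove by induction that $\max U_h\le1/d$ for all $h\le d$. No constant below depends on $h$.

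Assume the bound at all heights below $h$. By (4), at every height $j\le h$ we have, entrywise,

$$|p|,|p'|\le3,\qquad |\Delta|\le1,\qquad |R|=O(\rho^2).\tag{5}$$

Indeed, $(1+1/d)^d\le3$ and $\frac12|1+\gamma|\le\frac34$. Inductively, $\Pi$ is $O(\rho^2)$ off the diagonal and $O(\rho^6)=o(\eta m)$ on it.

Subtracting the ideal recursion from (4) bounds the deviations of $p,p',\Delta$ at $a$ and $b$ by $O(\sum_{i<j}U_i(a,b))$. Substituting these bounds in the recursion for $R$ gives, entrywise,

$$V_j\le O(\rho^2)\sum_{i<j}U_i\qquad(j\le h).\tag{6}$$

We claim that for $j\le h$,

$$\begin{aligned}
\operatorname{avg}U_j&=O(\rho^4\eta),\\
\operatorname{line}U_j&=O(\rho^4\eta+\rho^2\operatorname{avg}V_j),\\
\max U_j&=O(\rho^4\eta+\rho^2\operatorname{line}V_j).
\end{aligned}\tag{7}$$

For the first bound we use the spectral norms. Each of $T/m$, $T'/m$ and $(T\circ T')/m$ maps a vector with entries bounded by one to a vector of average modulus at most $\eta$. By (5), this has the following consequences.

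- The vectors $\alpha,\alpha'$ have average modulus $O(\rho\eta)$.
- Every column of $\beta$ and every row of $\beta'$ has average modulus $O(\rho^3\eta)$.
- Every column of $TMT'^\top$ has average modulus $O(\rho^2\eta)$, because $MT'^\top$ has entries $O(\rho^2/m)$.

It remains to treat the diagonal of $TMT'^\top$. This is $(T\circ T')\Delta/m$ plus the diagonal of $TRT'^\top/m^2$. The first part has average modulus at most $\eta$. The matrix $TRT'^\top/m^2$ has Frobenius norm $O(\rho^2m^{1/5})$, so by Cauchy–Schwarz its diagonal has average modulus $O(\rho^2\eta)$. This proves the first bound.

For the other two, replace $p,p',\Delta,R$ by their ideal values in the definitions of $\alpha,\alpha',\beta,\beta',\gamma$. By the inner product condition, $\alpha,\alpha'$ and the off-diagonal entries of $\beta,\beta'$ become $O(\rho^3\eta)$. The diagonal entries of $\beta$ are $O(\rho^3)$. Since

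$$zz'\,TMT'^\top=\frac{zz'}mT\operatorname{diag}(\Delta)T'^\top+\frac{z'}m\beta T'^\top,$$

every entry of $\gamma$ becomes $O(\rho^4\eta)$.

The replacement changes each entry of $\alpha,\alpha',\gamma$ by $O(\rho^2\operatorname{avg}V_j)$. It changes $\beta(a,b)$ by at most $\rho$ times the average of column $b$ of $V_j$, and $\beta'(a,b)$ by at most $\rho$ times the average of row $a$. This proves the third bound. It also proves the second, except for column averages of $|\beta|$ and row averages of $|\beta'|$, which were bounded above.

Alternating between (6) and (7) now yields

$$\operatorname{avg}V_j=O(d\rho^6\eta),\qquad \operatorname{line}U_j=O(d\rho^8\eta),\qquad \operatorname{line}V_j=O(d^2\rho^{10}\eta).$$

Finally, $\max U_h=O(d^2\rho^{12}\eta)=O(d^2m^{-0.06})\le1/d$, which completes the induction. The expectation in the lemma is $\Delta_d(a)/m$, so (5) finishes the proof. ∎

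### Locality of the Coefficients

A *copy* of a set $X$ of alternatives is a set of $|X|$ leaves whose labels are exactly $X$.

**Lemma 3.** *All but an $O(1/m)$ fraction of the labelings satisfy the following conditions.*

- **(A)** *Every union of at most three blocks has excess at most $q$.*
- **(B)** *The sum of $w(L)w(L')$, over all ordered pairs of disjoint copies of a common $k$-element set, is at most $m^{2-k}$.*
- **(C)** *For every pattern with support of size at most $s$, the terms of (3) with $|L|>K$ sum to at most $m^{-3C-1}$ in absolute value.*

*Proof.* Three blocks have at most $3m^{1/4}$ leaves. The probability that $q+1$ of these repeat an earlier label is at most $(9m^{-1/2})^{q+1}=O(m^{-3C-1})$. A union bound over $O(n^3)$ choices gives (A).

Two fixed disjoint sets of $k$ leaves are copies of a common set with probability at most $k!\,m^{-k}$. By Lemma 1, the sum in (B) has expectation $\tilde O(m^{-k})$, and Markov's inequality gives (B).

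For (C), fix a pattern $\sigma$ with head $a$, and let $W(T)=\sum_{|L|>K}w(L)\psi_L(T)(a)$. The sum in question has second moment

$$\mathbb E_{T,T'}\Big[\chi_\sigma(T)\chi_\sigma(T')\,\mathbb E_{\rm labels}[W(T)W(T')]\Big].$$

By (2), the inner expectation is the sum of the coefficients of $z^iz'^j$, over $i,j\ge K$, in the polynomial of Lemma 2. For good pairs, Cauchy's estimate bounds this sum by $\sum_{i,j\ge K}\rho^{-i-j}=O(m^{-K/25})$.

For all pairs the inner expectation is $\tilde O(1)$. This follows from Lemma 1, because $W(T)$ equals $\mathbf 1[f(T)=a]$ minus the terms with $|L|\le K$. The second moment is therefore $O(m^{-s-6C-3})$. Markov's inequality and a union bound over $O(m^s)$ patterns give (C). ∎

From now on, fix a labeling that satisfies (A)–(C). For a set $\Gamma$ of at most three blocks, form $f^\Gamma$ by giving every leaf outside $\Gamma$ its own new alternative. Random tournaments are extended to the new alternatives. By (A), the whole tree $f^\Gamma$ has excess at most $q$. For a single block $G$ we write $f^G$.

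**Lemma 4.** *Let $\sigma$ have support $X\subseteq A$, where $k\le|X|\le s$.*

1. *If no block carries $X$, then $|\hat f(\sigma)|=\tilde O(m^{-1/4})/n$.*
2. *If a block $G$ carries at least $k$ members of $X$, then $|\hat f(\sigma)-\widehat{f^G}(\sigma)|=\tilde O(m^{-1/4})/n$.*
3. *Let $u_1,u_2,u_3$ be distinct nodes of height $H$, and let $\Gamma$ be the set of their blocks. Let $\omega\ge n^{-3}$ be the weight of a set with one leaf below each $u_i$. If $X$ contains $k$-element sets $X_1,X_2,X_3$ carried by $f_{u_1},f_{u_2},f_{u_3}$, respectively, then $|\hat f(\sigma)-\widehat{f^\Gamma}(\sigma)|=\tilde O(m^{-1/4})\,\omega$.*

*Proof.* By (C), we may ignore sets with $|L|>K$ in the expansion of $f$.

In the expansion of $f^\Gamma$, such sets contribute nothing. To see this, consider a contributing play of a set $L$ with $|L|\ge2$ and excess $e\le q$. Its matches form a connected loopless multigraph with $|L|-1$ edges on $|L|-e$ labels. Hence at most $e$ pairs of labels meet more than once. Every label outside $X$ belongs to such a pair, since otherwise the expectation vanishes. Thus $|L|\le|X|+3q\le K$.

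Call a set $L$ of at most $K$ leaves *bad for $\Gamma$* if it carries $X$ and contains a leaf $\ell$ outside $\Gamma$ whose label is in $X$ or is shared with another leaf $\ell'\in L$. If $L$ is not bad, then $\kappa_L(\sigma)$ is the same in $f$ and $f^\Gamma$. Indeed, either both values vanish, or the labelings of $L$ differ by an injective renaming outside $X$.

*Claim.* If $L_0$ consists of one to three leaves in $\Gamma$, the bad sets containing $L_0$ have total weight $\tilde O(m^{-1/4})\,w(L_0)$.

Suppose first that the label of $\ell$ is in $X$ or is not unique in its block. By (A), there are $O(1)$ such leaves per block, so we add $\ell$ to $L_0$ using Lemma 1(2). Otherwise $\ell'$ and $\ell$ lie in different blocks. We then add $\ell'$, if it is not already present, using Lemma 1(1). Each block has $O(1)$ leaves with the label of $\ell'$, so we can next add $\ell$ using Lemma 1(2). In both cases Lemma 1(1) accounts for the remaining leaves. This proves the claim.

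For parts 1 and 2, fix a $k$-element set $X_1\subseteq X$. There is a set $L^*$ of at most $k$ leaves such that the copies of $X_1$ disjoint from $L^*$ have total weight at most $m^{1-k/2}\le1/(nm)$. If all copies together weigh at most $m^{1-k/2}$, take $L^*=\emptyset$. Otherwise (B) and averaging provide a suitable copy $L^*$.

By Lemma 1, the sets that carry $X$ and avoid $L^*$ weigh $\tilde O(1/(nm))$ in total. Now take $\ell^*\in L^*$, lying in a block $G^*$. If $G^*$ does not carry $X$, every set that contains $\ell^*$ and carries $X$ is bad for $G^*$. By the claim, these sets weigh $\tilde O(m^{-1/4})/n$. This proves part 1.

Two blocks share at most $q<k$ labels, so in part 2 no block other than $G$ can carry $X$. If $G$ does not carry $X$ either, then $\widehat{f^G}(\sigma)=0$ and part 1 applies. If it does, the only sets not yet bounded contain a leaf of $L^*$ in $G$. The claim bounds those that are bad for $G$.

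In part 3, each $X_i$ has a copy $L_i^*$ below $u_i$, of weight $\Omega(1/n)$. By (B), the copies of $X_i$ disjoint from $L_i^*$ weigh $O(nm^{2-k})=O(\omega/m)$. So the sets that carry $X$ and miss some $L_i^*$ weigh $\tilde O(\omega/m)$. Every other set carrying $X$ contains one of $k^3$ triples of leaves of weight $\omega$, and the claim applies to each triple. ∎

### Trees with Few Repetitions

Lemma 4 reduces our task to understanding trees of bounded excess. Let $x$ be a unique label in such a tree. The *rivals* of $x$ are the subtrees hanging off the path from its leaf to the root, one of each height. Let $O_x$ be the set of their winners. A star is *clean* in a tree if every member of its support is unique there.

**Lemma 5.** *Let $g$ be a balanced tree of height $h$ and excess at most $q$.*

1. *If $x$ is unique and $\varphi(T)$ does not depend on pairs containing $x$, then*
$$\mathbb E\Big[\mathbf 1[g(T)=x]\,\varphi\prod_{b\in B}T_{xb}\Big]=\mathbb E\big[\mathbf 1[B\subseteq O_x]\,2^{-|O_x|}\varphi\big].\tag{8}$$
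*Also, $h-q\le|O_x|\le h$.*
2. *Let $Y$ contain all non-unique labels, and condition on $T[Y]$. Then disjoint subtrees have independent winners. A label outside $Y$ wins a subtree of height $j$ that carries it with probability between $2^{-j}$ and $2^{q-j}$.*
3. *A clean star $(x,B)$ with $|B|\le k$ has coefficient zero unless the members of $B$ lie in distinct rivals of $x$. If they do, and these rivals have heights $j_b$, the coefficient is positive and of order $2^{-h-\sum_bj_b}$.*

*Proof.* The set $O_x$ does not depend on pairs containing $x$, and $x$ wins exactly when it beats all of $O_x$. Averaging over those pairs gives (8). The winners of the rivals come from $h$ different leaves, which gives the bounds on $|O_x|$.

A pair carried by two disjoint subtrees lies inside $Y$, which gives the independence in part 2. The probability bounds follow from (8) with $B=\emptyset$. Part 3 follows from parts 1 and 2. ∎

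In particular, every unique label wins in some tournament.

Now let $u$ be a node of height $H$ in a block $G$. At most $2q$ of the subtrees of height $k-1$ below $u$ contain a label that is not unique in $G$. Each of the others supplies a tag: choose a head, and one label from each of its $k-1$ rivals inside that subtree. By the choice of $H$, we obtain $Q$ disjoint tags below $u$, which we call *standard*. They are clean in $f^G$ and have coefficients $\Omega(1/n)$ there.

### Recovering the Bottom Subtrees

Repeated labels occur close together in many places, and we must get all of these places right. We use a test whose ideal value is exactly zero for a correct guess, whatever the repetitions. It rests on the fact that a unique label cannot win the election while losing to the winner of one of its rivals.

For a tag $\sigma=(x,B)$ and a tree $g$ of height $H$ that carries no member of its support, define

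$$J_f(\sigma,g)=\mathbb E\big[\mathbf 1[f(T)=x]\,\chi_\sigma(T)\,\mathbf 1[g(T)\succ x]\big].$$

Expand the last indicator as a multilinear polynomial in the pairwise results. This writes $J_f$ as a bounded linear combination of $O(1)$ coefficients. Their supports have size at most $s$ and contain the support of $\sigma$. Hence Lemma 4(2) also applies to $J_f$ whenever $G$ carries that support.

The algorithm estimates $J_f$, and coefficients with support of size at most $s$, by sample averages. There are $O(m^s)$ such quantities. By Hoeffding's inequality, with probability $1-O(1/m)$ all these averages are accurate to within $n^{-3}\log^{-3}m$. We assume this from now on.

Let $\theta=1/(n\log m)$, and call a star *heavy* if its estimated coefficient is at least $\theta$. The first stage of the algorithm is as follows.

1. For each heavy tag $(x,B)$, let $X$ consist of its support and all $b$ for which $(x,B\cup\{b\})$ is heavy. Discard $X$ if $|X|>\log^3m$.
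2. For each remaining $X$, enumerate the balanced trees $g$ of height $H$ and excess at most $q$ that have at most $2q$ leaves labeled outside $X$.
3. Accept $g$ if there are $Q$ disjoint heavy tags $\sigma$, supported in $X$ and avoiding the labels of $g$, for which the estimate of $J_f(\sigma,g)$ is at most $\theta/\log m$.

**Lemma 6.** *Every subtree of $f$ of height $H$ is accepted, and every accepted tree is equivalent to one of these subtrees.*

*Proof.* The sampling errors and the errors in Lemma 4(1,2) are all $o(\theta/\log m)$.

Let $u$ have height $H$ and lie in the block $G$. Let $u'$ be its sibling and $u''$ the sibling of its parent. Both lie in $G$. Run step 1 on a standard tag $(x,B)$ below $u''$, which is heavy.

By Lemmas 4 and 5(3), the resulting set $X$ contains every label below $u$ or $u'$ that is unique in $G$. By (8), the coefficients of the stars $(x,B\cup\{b\})$ in $f^G$ are nonnegative and sum to at most $d2^q/n$. Thus $|X|=O(\log^2m)$, and $X$ is kept.

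Step 2 therefore considers $g=f_u$. The $Q$ standard tags below $u'$ are heavy, lie in $X$, and avoid the labels of $g$. They satisfy $J_{f^G}(\sigma,g)=0$, since $f_u$ is a rival of each head. So $f_u$ is accepted.

Conversely, suppose that $g$ is accepted using a set $X$. By Lemma 4(1), each heavy star used to form $X$ is carried by a block. These stars share $k>q$ alternatives, so a single block $G$ carries $X$. We work in $f^G$.

Let $Y$ consist of the labels of $g$ and the non-unique labels of $f^G$. Call a leaf *free* if its label is outside $Y$, and call a subtree *closed* if it has no free leaf. At most $2^H+2q$ leaves are not free. At least $Q-q$ of the accepting tags are clean, and their supports label free leaves.

*Claim.* For each such tag $\sigma=(x,B)$ and every tournament $T$, the alternative $g(T)$ is the winner of a closed rival of $x$.

Averaging over the pairs containing $x$ gives

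$$J_{f^G}(\sigma,g)=\tfrac12\,\mathbb E\big[\mathbf 1[B\subseteq O_x]\,\mathbf 1[g(T)\notin O_x]\,2^{-|O_x|}\big].\tag{9}$$

Suppose that the claim fails for some tournament. The winners of $g$ and of the closed rivals depend only on $T[Y]$. Condition on an offending value of $T[Y]$, which has probability $\Omega(1)$. By Lemma 5(2), the rivals now have independent winners.

Since $\sigma$ is heavy, the members $b\in B$ lie in distinct rivals, of heights $j_b$. Each wins its rival with probability at least $2^{-j_b}$. Any other rival that is not closed is won by a free leaf with probability at least its fraction of free leaves. At height $j$, this fraction is at least

$$\max\big(2^{-j},\ 1-(2^H+2q)2^{-j}\big).$$

The product of these bounds over all $j\ge0$ is a positive constant. When all these events occur, both indicators in (9) equal one. By Lemma 5(3),

$$J_{f^G}(\sigma,g)=\Omega\big(2^{-d-\sum_bj_b}\big)=\Omega\big(\widehat{f^G}(\sigma)\big)=\Omega(\theta).$$

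This contradicts step 3 and proves the claim.

The tree $g$ has at least $2^H-2q$ possible winners. So for each of our heads, the closed rivals contain between $2^H-2q$ and $2^H+2q$ leaves in total. In particular, they contain all but at most $4q$ of the leaves that are not free.

A closed rival of a free leaf is a maximal closed subtree. Call a subtree *small* if it has at most $2q$ leaves, and fix one of our heads. At most $2q$ small maximal closed subtrees are its rivals, and at most $4q$ are not. Each small subtree is a rival of at most $2q$ leaves. Hence at most $12q^2<Q-q$ heads have a small closed rival.

Choose a head with none. The sizes of its closed rivals are distinct powers of two, each greater than $2q$, and their sum is within $2q$ of $2^H$. By divisibility the sum equals $2^H$, and so it has just one term. This head therefore has exactly one closed rival, of height $H$. That rival contains no new alternatives, so it is a subtree of $f$. By the claim, it is equivalent to $g$. ∎

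Different subtrees of height $H$ are inequivalent: they share at most $q$ labels, while each has more than $q$ possible winners. Equivalence of trees of height $H$ can be checked by exhaustion. Keeping one accepted tree from each equivalence class thus gives exactly one tree $g_u$ for each node $u$ of height $H$.

### Assembling the Tree

For each $g_u$, the algorithm chooses $Q$ disjoint tags with nonzero coefficients in $g_u$, and numbers them $1,\dots,Q$. The standard tags show that this is possible. The chosen tags have the same coefficients in $f_u$, so $f_u$ carries them.

Among three nodes of height $H$, the *closest pair* is the pair with the lowest common ancestor.

**Lemma 7.** *Let $u_1,u_2,u_3,\Gamma,\omega$ be as in Lemma 4(3). Let $(x_i,B_i)$ be a tag chosen for $g_{u_i}$, and suppose that all three are clean in $f^\Gamma$. Let $\sigma$ have head $x_1$ and consist of the pairs of these tags together with $(x_1,x_2)$ and $(x_2,x_3)$. Then $\widehat{f^\Gamma}(\sigma)\ge\Omega(\omega)$ if $u_2,u_3$ is the closest pair, and $\widehat{f^\Gamma}(\sigma)=0$ otherwise.*

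*Proof.* A play that contributes to (3) is won by $x_1$, and in it $x_2$ meets both $x_1$ and $x_3$. Each $x_i$ labels only one leaf, and $x_2$ is eliminated when it meets $x_1$. So $x_2$ must meet $x_3$ first, which requires $u_2,u_3$ to be the closest pair.

Suppose that they are. Let $v_2$ be the rival of $x_1$ that carries $x_2$, and let $v_3$ be the rival of $x_2$ that carries $x_3$. Then $v_3$ lies inside $v_2$.

Apply (8) to $x_1$ and $B_1\cup\{x_2\}$. The event $x_2\in O_{x_1}$ says that $x_2$ wins $v_2$. On this event, $\mathbf 1[B_1\subseteq O_{x_1}]2^{-|O_{x_1}|}$ is determined by the other rivals, which carry neither $x_2$ nor $x_3$. We may therefore apply (8) inside $v_2$ to $x_2$ and $B_2\cup\{x_3\}$, and then likewise inside $v_3$ to $x_3$ and $B_3$.

The result is the expectation of an indicator times $2^{-\nu}$, where

$$\nu\le d+\operatorname{height}(v_2)+\operatorname{height}(v_3)=\log(1/\omega).$$

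The indicator says that, for each $i$, every $b\in B_i$ wins the rival of $x_i$ that carries it. By Lemma 5(3), applied to each $f_{u_i}$, these rivals are disjoint subtrees of height below $H$. By Lemma 5(2), the event has probability at least $2^{-3kH}$. ∎

*Proof of Theorem 3.* Run the first stage, and consider any three of the trees $g_u$. For each index $j\le Q$ at which their three tags are disjoint, estimate the coefficient of Lemma 7 three times, with each tree once in the role of $u_1$. Index $j$ votes for the pair $u_2,u_3$ that gives the largest estimate.

The tree $f^\Gamma$ has at most $q$ non-unique labels, and each spoils at most three indices. At every other index the three tags are clean, and hence disjoint. By Lemmas 4(3) and 7 that index votes for the closest pair, since all errors are $o(\omega)$. As $Q>6q$, the majority is correct.

Two nodes of equal height are siblings exactly when they form the closest pair with every third node of that height. We can therefore join all sibling pairs and repeat, representing each joined subtree by any one of its trees $g_u$. The result is a balanced tree with $n$ leaves that is equivalent to $f$.

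The first stage examines $O(m^{k+1})$ stars and $\tilde O(m^{k+2q})$ candidate trees, with $\tilde O(1)$ families of tags per candidate. The second stage examines $O(n^3)$ patterns. Each estimate takes one pass over the sample. Since $k+2q=18C+4$ and $m^C\le nm$, the running time is $(nm)^{O(1)}$ with an absolute exponent.

Finally, suppose that $d<H+2$. For large $m$ this forces $C=1$, so $n$ is bounded by an absolute constant. Try all $m^n$ labelings and return one that is consistent with the sample. Inequivalent trees of bounded size disagree with probability $\Omega(1)$, so by a union bound the output is equivalent to $f$ with probability $1-O(1/m)$. ∎

## Computational Complexity

We first return to TREE-SAT, in which the solution must respect some given leaf labels.

**Corollary 1.** *Fix $c$. Label a balanced tree with $n\le m^c$ leaves uniformly at random, draw a training set as in Theorem 3, and reveal the labels of any set of leaves. With probability $1-O(1/m)$, a completion that is equivalent to the target, and hence fits the training set, can be found in polynomial time.*

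*Proof.* The case $d<H+2$ is handled by exhaustion. Otherwise, learn the tree as above.

Say that a partially labeled subtree of height $H$ *matches* $g_u$ if it has a completion equivalent to $g_u$ that uses at most $q$ labels absent from $g_u$. This can be decided by trying $O(m^q)$ completions. The true labeling of $f_u$ qualifies, because each of its unique labels can win and so occurs in $g_u$.

At greater heights, say that two nodes match if their children match in one of the two possible orders. The roots match, and dynamic programming finds the corresponding completion. ∎

We now show that some labelings must be excluded from Theorem 3. By a *pseudorandom function of logarithmic depth* we mean a keyed family of Boolean functions on $m$ bits with two properties. It is computed from the key and the input by polynomial-time constructible formulas of depth $O(\log m)$, and polynomial-time oracle algorithms cannot distinguish it from a random function. Such families exist under the decisional Diffie–Hellman assumption (Naor & Reingold 2004).

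**Theorem 4.** *Suppose that pseudorandom functions of logarithmic depth exist. Then for some $c$, no polynomial-time algorithm learns every balanced voting tree with at most $m^c$ leaves from uniformly random tournaments to error $m^{-5}$ with probability $3/4$. This holds even if the hypothesis may be an arbitrary circuit.*

*Proof.* Let $\mu=\lfloor\log m\rfloor$. We use alternatives $0,1,2$ and auxiliary alternatives $a_1,\dots,a_\mu,b_1,\dots,b_\mu$. The tree must compute the function on some tournaments without leaking the key on the others.

For $y\in\{0,2\}$, let $\Phi_y$ be a chain that starts with $y$. Its current winner first meets $1,0,2$ in turn. It then meets $x,1,0,2$ in turn for each auxiliary alternative $x$. Once $\Phi_0$ and $\Phi_2$ have the same current winner, they agree at the root.

The opening sequence $1,0,2$ interchanges $0$ and $2$ if $1\succ0$, $2\succ1$ and $0\succ2$. In every other case it merges them. Given this cycle, the sequence $x,1,0,2$ merges $0$ and $2$ if $x$ beats both, or if $x$ beats $2$ and loses to $0$ and $1$. Otherwise it interchanges them.

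Call a tournament *active* if $\Phi_0$ and $\Phi_2$ disagree on it. On an active tournament, $\Phi_y$ elects $2-y$, the triple $0,1,2$ is cyclic, and every auxiliary alternative loses to $0$ or to $2$. The chain $a_i,b_j,0,2$ then elects $0$ or $2$. Squaring modulo three turns its winner into a bit $\xi_{ij}$.

Use Theorem 2 to simulate the formula of the pseudorandom function, with $XY$ for conjunction and $1+2X$ for negation. Feed in the $\mu^2$ bits $\xi_{ij}$, padded with zeros, as the input. Supply each key bit as the square of $\Phi_0$ or $\Phi_2$. The resulting tree has depth $O(\log m)$. Replacing shallow leaves by constant subtrees makes it balanced, of polynomial size.

On an inactive tournament the winner does not depend on the key. On an active one it is the value of the function at $\xi$. Oracle access to the function therefore suffices to generate examples for a learner.

Consider the event that the above cycle holds, every $a_i$ loses to $0$ and $2$, and every $b_j$ beats $0$ and loses to $2$. It has probability $2^{-4\mu-3}\ge m^{-4}/8$. On this event the tournament is active and $\xi$ is uniform.

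Run the learner, and test its hypothesis on a fresh tournament conditioned on this event. With the pseudorandom oracle, a successful learner predicts the oracle's value with probability at least $3/4-o(1)$. With a random oracle, the probability is at most $1/2+o(1)$, since $2^{\mu^2}$ is superpolynomial and so $\xi$ is new with probability $1-o(1)$. This distinguishes the two oracles. ∎

## Conclusions

Almost every balanced voting tree of polynomial size can be identified, as a voting rule, in polynomial time from the winners of uniformly random tournaments. Assuming pseudorandom functions of logarithmic depth, some labelings of balanced trees cannot be learned efficiently from the same kind of data. For these trees and this distribution, the computational obstacle to automated design is therefore confined to a vanishing fraction of the labelings.

The result is asymptotic, and its constants are far too large for practical use. It does not address very small training sets, such as the twenty tournaments in the experiments of Procaccia et al. Two questions remain open: whether a nearly linear number of examples suffices for efficient learning, and whether random labels make every tree shape efficiently learnable.
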